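# EQUIVALENT COST FUNCTIONALS FROM FINITELY MANY LINEAR EQUATIONS, AND A CONVEXITY TEST FOR INDEFINITE STOCHASTIC LQ PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite horizon stochastic linear quadratic (LQ) problems with an $n$-dimensional state, bounded random coefficients and indefinite weights. The first $2k+1$ members of an explicit sequence of *linear* backward stochastic differential equations determine how negative the control weight may be. Relative to the width of the spectrum of the Hessian, the error is of order at most $\min\{1,(\log(2n+1)/k)^2\}$, and for this test the order is sharp for all $n$ and $k$. If the Hessian lies between known constants $0<a\le b$, then $O(\log(2n+1)\log(2b/a))$ linear equations and pointwise matrix operations produce an exactly equivalent cost functional with nonnegative weights and a uniformly positive control weight. The coefficients of these equations and the new weights are in general of BMO type rather than bounded. The constants in the error bound and in the count are absolute.

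**Mathematics Subject Classification.** 93E20, 49N10, 60H10.

**Keywords and phrases.** Stochastic LQ problem, equivalent cost functional, uniform convexity, linear backward stochastic differential equation, Hankel matrix.

## 1. Introduction

When the control acts on the noise, a stochastic LQ problem may be solvable although its control weight is negative (Chen, Li and Zhou [2]). Two questions follow. How negative may the weights be? And how can the hidden positivity of a solvable problem be exhibited?

The traditional answer uses the stochastic Riccati equation. For random coefficients this is a matrix backward stochastic differential equation (BSDE) that is quadratic in its martingale part. Tang [11] solved it for nonnegative weights and a uniformly positive control weight. Sun, Xiong and Yong [10] solved it whenever the cost is uniformly convex, and Zhang, Yang and Meng [13] treated degenerate problems whose value has a quadratic lower bound. In the indefinite case these hypotheses concern a quadratic form on an infinite-dimensional space, and they still have to be verified.

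Yu [12] proposed to avoid the Riccati equation. One adds Itô's formula for $\langle Px,x\rangle$ to the cost, and looks for a process $P$ that makes the new weights nonnegative. Such processes were studied further as relaxed compensators by Huang and Yu [7] and as subsolutions by Du [4]. For constant coefficients they correspond to the matrix inequalities of Ait Rami and Zhou [1]. Du asks explicitly how negative the control weight can be, and obtains sufficient conditions from scalar subsolutions. For general random coefficients, as far as we know, a suitable $P$ has had to be guessed or taken from a Riccati equation.

In this paper we answer both questions with linear BSDEs. We define a sequence $P_0,P_1,\dots$ of solutions of linear equations and work with the block Hankel matrix $(P_{i+j})$. For problems with bounded coefficients we obtain three results.

First, the cost is convex if and only if a sequence of finite matrices formed from the $P_j$ is nonnegative almost everywhere. The $k$-th matrix locates the convexity threshold within $(72\log(2n+1)/k)^2$ times the width of the spectrum of the Hessian (Theorem 4.1). This factor does not depend on the horizon, the size of the coefficients or the dimension of the control.

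Second, this rate is the true one for the test, for every $n$ and $k$ (Example 4.3).

Third, Yu's method can be carried out for every uniformly convex problem without solving a nonlinear equation. Given bounds $0<a\le b$ for the Hessian, $O(\log(2n+1)\log(2b/a))$ linear BSDEs give a compensator (Theorem 4.5). It is exact, and no limit is taken. Its drift and diffusion must be allowed to be unbounded, since the bounded class of [12] is too small (Example 4.6).

Some ideas come from other fields. The link between Hankel matrices, Krylov spaces and Gaussian quadrature is classical [6]. A rate $(\log d/k)^2$ is known for the Lanczos method with a random start in dimension $d$ [9]; here the space is infinite-dimensional and the state dimension appears instead. Lemma 3.4 and Proposition 3.5 adapt the "Bellman function with a parameter" from the matrix Carleson embedding theorem of Culiuc and Treil [3], who credit that device to Nazarov. The constant in Lemma 3.4 corresponds to that of Kraus, Moucha and Roth [8]. Proposition 3.6 is a stochastic relative of the classical bound for a time-invariant system in terms of its Hankel norm [5].

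Section 2 fixes the setting. Section 3 introduces the linear equations and proves two estimates. Section 4 contains the main results, and Section 5 concludes.

## 2. Notations and problem formulation

We use the notation of [12], without the factor $1/2$ in the cost. Thus $W$ is a one-dimensional Brownian motion, $\mathbb F$ is its augmented filtration, and $\tau$ denotes transposition. The letters $\sigma\le\sigma'$ stand for stopping times in $[0,T]$, and $\mathbb E_\sigma$ is conditional expectation. We put $\mathcal X_\sigma=L^2(\mathcal F_\sigma;\mathbb R^n)$ and $\mathcal U_\sigma=L^2_{\mathbb F}(\sigma,T;\mathbb R^m)\subset\mathcal U_0$. The $L^2$ norm of a process is $\|\cdot\|$. The letter $K$ denotes a positive constant that may depend on the data.

For $\xi\in\mathcal X_\sigma$ and $u\in\mathcal U_\sigma$, the state and the cost are
$$dx=(Ax+Bu)\,dt+(Cx+Du)\,dW,\qquad x(\sigma)=\xi,\tag{2.1}$$
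$$J(\sigma,\xi;u)=\mathbb E\int_\sigma^T\ell(x,u)\,dt+\mathbb E\langle Qx(T),x(T)\rangle,$$
where $\ell(x,u)=\langle Rx,x\rangle+2\langle Su,x\rangle+\langle Nu,u\rangle$. All processes are progressively measurable, $Q$ is $\mathcal F_T$-measurable, and $R,N,Q$ are symmetric. The problem is *bounded* if all its coefficients and weights are bounded.

Our theorems concern bounded problems, but feedback leads to a larger class. Let $\mathfrak B$ be the space of processes $h$ with
$$\|h\|_{\mathfrak B}^2:=\sup_\sigma\Big\|\mathbb E_\sigma\int_\sigma^T|h|^2dt\Big\|_\infty<\infty .$$
For continuous adapted $x$, integration by parts against the running maximum gives the standard inequality
$$\mathbb E\int_\sigma^T|h|^2|x|^2dt\le\|h\|^2_{\mathfrak B}\,\mathbb E\sup_{[\sigma,T]}|x|^2.\tag{2.2}$$
If $A,C\in\mathfrak B$, the equation $d\Phi=A\Phi\,dt+C\Phi\,dW$, $\Phi(0)=I$, has a unique solution, which is invertible [4, Lemma 4.5]. So (2.1) is uniquely solvable by variation of constants.

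**Definition 2.1.** A system is *regular* if $A,C\in\mathfrak B$, the processes $B,D$ are bounded, and
$$\mathbb E\sup_{[\sigma,T]}|x|^2\le K(\mathbb E|\xi|^2+\|u\|^2)\quad\text{for all }\sigma,\xi,u.$$
A cost is *regular* if $|R|^{1/2},S\in\mathfrak B$ and $N,Q$ are bounded.

Bounded problems are regular. From now on every problem is assumed regular. We write $J[u]=J(0,0;u)$ and
$$\lambda_*=\inf_{\|u\|=1}J[u],\qquad \lambda^*=\sup_{\|u\|=1}J[u].$$
The cost with $N$ replaced by $N-\lambda I$ is convex exactly when $\lambda\le\lambda_*$, and uniformly convex exactly when $\lambda<\lambda_*$. Thus $\lambda_*$ measures how far the control weight can be lowered.

Let $\mathcal P$ be the class of bounded matrix processes with $dP=\Gamma\,dt+\Lambda\,dW$ and $|\Gamma|^{1/2},\Lambda\in\mathfrak B$. By Itô's formula it is closed under products and under inversion of uniformly positive elements. For symmetric $P\in\mathcal P$, the drift of $\langle Px,x\rangle$ is
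$$\mathcal DP(x,u)=\langle\Gamma x,x\rangle+2\langle Px,Ax+Bu\rangle+2\langle\Lambda x,Cx+Du\rangle+\langle P(Cx+Du),Cx+Du\rangle .$$
Localization and (2.2) give
$$\mathbb E\langle Px,x\rangle(\sigma')-\mathbb E\langle Px,x\rangle(\sigma)=\mathbb E\int_\sigma^{\sigma'}\mathcal DP(x,u)\,dt.\tag{2.3}$$
Hence the cost $J^P$ with running part $\ell+\mathcal DP$ and terminal weight $Q-P(T)$ equals $J-\mathbb E\langle P(\sigma)\xi,\xi\rangle$. It is equivalent to $J$ in the sense of [12]. We denote its weights by $R^P,S^P,N^P,Q^P$.

**Lemma 2.2.**

(i) *If $dx=\tilde Ax\,dt+\tilde Cx\,dW$ in any dimension, with $\tilde A,\tilde C\in\mathfrak B$, then $\mathbb E|x(\sigma)|^2\le K\mathbb E|x(T)|^2$. Consequently $\mathbb E|\xi|^2\le K(\mathbb E|x(T)|^2+\|u\|^2)$ in (2.1).*

(ii) *A bounded symmetric Itô process with $\Gamma\ge-(h^2+h|\Lambda|)I$, for some $0\le h\in\mathfrak B$, belongs to $\mathcal P$.*

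(iii) *The linear BSDE*
$$-dP=(PA+A^\tau P+C^\tau PC+\Lambda C+C^\tau\Lambda+R)\,dt-\Lambda\,dW,\qquad P(T)=Q,\tag{2.4}$$
*has a unique symmetric solution $P=\mathcal L(R,Q)$ in $\mathcal P$. Moreover,*
$$\|P\|_\infty+\|\Lambda\|_{\mathfrak B}\le K\big(\||R|^{1/2}\|^2_{\mathfrak B}+\|Q\|_\infty\big).$$

(iv) *If $\mathbb E\int_\sigma^{\sigma'}\ell(x,u)\,dt\ge0$ for all $\sigma\le\sigma'$ and all pairs with $x(\sigma)=0$, then $N\ge0$.*

*Proof.* (i) On $\{x(\sigma)\ne0\}$, Itô's formula gives
$$\mathbb E_\sigma\log|x(T)|^2\ge\log|x(\sigma)|^2-\mathbb E_\sigma\int_\sigma^T(2|\tilde A|+|\tilde C|^2)\,dt.$$
Apply Jensen's inequality. The second claim follows by linearity and regularity.

(ii) Take a constant $c$ with $P+cI\ge0$. The drift of the bounded process $|P+cI|^2$ is at least $\frac12|\Lambda|^2-Kh^2$, so localization gives $\Lambda\in\mathfrak B$. The matrix $\Gamma+(h^2+h|\Lambda|)I$ is nonnegative, and integrating its trace gives $|\Gamma|^{1/2}\in\mathfrak B$.

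(iii) Define $P$ by
$$(\Phi^\tau P\Phi)(t)=\mathbb E_t\Big[\Phi(T)^\tau Q\Phi(T)+\int_t^T\Phi^\tau R\Phi\,ds\Big].$$
Martingale representation and Itô's formula give (2.4). If $\Phi(t)^{-1}\xi$ is bounded, then $\mathbb E\langle P(t)\xi,\xi\rangle=J(t,\xi;0)$. This bounds $P$, by (2.2). The proof of (ii) and homogeneity give the remaining bounds. Uniqueness follows from (2.3).

(iv) Let $u$ be bounded, with state $x$ started from $(0,0)$. Let $\varrho$ be the first time that $|x|+|\Phi|+|\Phi^{-1}|$ reaches a given large level, capped at $T$. For a partition $(t_i)$, the state restarted from zero at $t_i$ is $x(t)-\Phi(t)\Phi(t_i)^{-1}x(t_i)$ on $[t_i,t_{i+1})$. Before $\varrho$ it is uniformly bounded, and it tends to zero with the mesh. Sum the hypothesis over the intervals $[t_i\wedge\varrho,t_{i+1}\wedge\varrho]$. Dominated convergence gives $\mathbb E\int_0^\varrho\langle Nu,u\rangle dt\ge0$, and the claim follows. □

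With $P_0=\mathcal L(R,Q)$, there are bounded operators $L_\sigma:\mathcal X_\sigma\to\mathcal U_\sigma$ and $M_\sigma=M_\sigma^*$ on $\mathcal U_\sigma$ such that
$$J(\sigma,\xi;u)=\mathbb E\langle P_0(\sigma)\xi,\xi\rangle+2\langle L_\sigma\xi,u\rangle+\langle M_\sigma u,u\rangle .$$
Each $M_\sigma$ is a compression of the *Hessian* $M_0$, so its spectrum lies in $[\lambda_*,\lambda^*]$. We write $\nu_\xi$ for the spectral measure of $M_\sigma$ at the vector $L_\sigma\xi$.

If $\lambda_*>0$, the optimal control is $\bar u=-M_\sigma^{-1}L_\sigma\xi$, and
$$\min_uJ(\sigma,\xi;u)=\mathbb E\langle P_0(\sigma)\xi,\xi\rangle-\int\mu^{-1}d\nu_\xi=\mathbb E\langle V(\sigma)\xi,\xi\rangle,\qquad\|\bar u\|^2=\int\mu^{-2}d\nu_\xi.\tag{2.5}$$
Here $V(\sigma)$ is a bounded $\mathcal F_\sigma$-measurable matrix. It exists because $L_\sigma^*M_\sigma^{-1}L_\sigma$ commutes with multiplication by indicators of sets in $\mathcal F_\sigma$. Concatenating controls gives
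$$\mathbb E\langle Vx,x\rangle(\sigma)\le\mathbb E\int_\sigma^{\sigma'}\ell(x,u)\,dt+\mathbb E\langle Vx,x\rangle(\sigma').\tag{2.6}$$

When $N^P$ is uniformly positive, completing the square gives
$$\ell+\mathcal DP=|v|^2-\langle\Delta^Px,x\rangle,\tag{2.7}$$
$$v=(N^P)^{1/2}u+(N^P)^{-1/2}(S^P)^\tau x,\qquad\Delta^P=S^P(N^P)^{-1}(S^P)^\tau-R^P.$$
The Riccati equation reads $\Delta^P=0$, $P(T)=Q$.

**Lemma 2.3.** *Suppose $\lambda_*\ge a>0$, and let $P\in\mathcal P$ satisfy $P(\sigma)\ge V(\sigma)$ for all $\sigma$. Then $N^P\ge aI$. If also $\Delta^P\ge0$, then $u\mapsto v$ is a bijection of $\mathcal U_\sigma$ for each $(\sigma,\xi)$, and the system with $v$ as its control is regular.*

*Proof.* Let $\tilde u$ equal $u$ until $\sigma'$ and be optimal afterwards. By (2.3),
$$a\|\tilde u\|^2-K(\mathbb E|\xi|^2)^{1/2}\|\tilde u\|-K\mathbb E|\xi|^2\le J(\sigma,\xi;\tilde u)\le\mathbb E\langle P(\sigma)\xi,\xi\rangle+\mathbb E\int_\sigma^{\sigma'}(\ell+\mathcal DP)\,dt.$$
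Taking $\xi=0$ and applying Lemma 2.2(iv) to $\ell+\mathcal DP-a|u|^2$ gives $N^P\ge aI$.

Given $v\in\mathcal U_\sigma$, the state equation written in terms of $v$ has a solution. The corresponding $u$ is pathwise square integrable. Let $\sigma'$ be the first time that $\int_\sigma^\cdot|u|^2dt$ reaches $j$, capped at $T$. Since $\ell+\mathcal DP\le|v|^2$, the display bounds $\mathbb E\int_\sigma^{\sigma'}|u|^2dt$ by $K(\mathbb E|\xi|^2+\|v\|^2)$. Let $j\to\infty$. □

This change of control preserves regularity of costs. It also leaves the drift $\mathcal DP'$ of any $P'\in\mathcal P$ unchanged.

**Lemma 2.4** (Sun, Xiong and Yong [10, Sections 5 and 6]). *For a bounded problem with $\lambda_*>0$, the Riccati equation has a solution with $P$ bounded, $\Lambda$ square integrable and $N^P$ uniformly positive. It satisfies $P(\sigma)=V(\sigma)$ for all $\sigma$.*

By Lemma 2.2(ii) this solution lies in $\mathcal P$, so Lemma 2.3 applies to it. Lemma 2.4 is used only to analyze the test in Section 4.1.

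## 3. Results on a family of linear equations

### 3.1. The moment equations

Start with $P_0=\mathcal L(R,Q)$, $S_0=S^{P_0}$, $N_0=N^{P_0}$, $E_0=S_0^\tau$ and $R_0=0$. For $j\ge1$ define successively
$$\begin{aligned}R_j&=\sum_{i<j}S_iE_{j-1-i},& P_j&=\mathcal L(R_j,0),\\ S_j&=P_jB+\Lambda_jD+C^\tau P_jD,& N_j&=D^\tau P_jD,\\ E_j&=S_j^\tau+\sum_{i<j}N_iE_{j-1-i}.\end{aligned}\tag{3.1}$$
The sums start at $i=0$, and $\Lambda_j$ is the diffusion coefficient of $P_j$. For the formal series $S(z)=\sum_jz^jS_j$, and so on, this says
$$E(z)=(I-zN(z))^{-1}S(z)^\tau,\qquad R(z)=zS(z)(I-zN(z))^{-1}S(z)^\tau.\tag{3.2}$$
By induction $R_j$ is symmetric and $|R_j|^{1/2},S_j,E_j\in\mathfrak B$. So (3.1) is well defined, with no convexity assumption. By construction,
$$\mathbf 1_{\{j=0\}}\ell+\mathcal DP_j=-\langle R_jx,x\rangle+2\langle S_ju,x\rangle+\langle N_ju,u\rangle.\tag{3.3}$$

If $u$ vanishes outside $[\sigma,\sigma']$, then $J[u]=\mathbb E\int_\sigma^{\sigma'}(\ell+\mathcal DP_0)\,dt$. Lemma 2.2(iv) therefore gives
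$$N_0\le\lambda^*I.\tag{3.4}$$

**Lemma 3.1.** *For $j\ge1$, multiplication by $P_j(\sigma)$ is the operator $L_\sigma^*M_\sigma^{j-1}L_\sigma$. Equivalently,*
$$\mathbb E\langle P_j(\sigma)\xi,\xi\rangle=\int\mu^{j-1}d\nu_\xi.$$

*Proof.* Fix $p$. For small $z>0$ let $P_z,S_z,N_z$ be the series truncated after $z^p$, and put $\Theta_z=z(I-zN_z)^{-1}S_z^\tau$. By (3.2) and (3.3),
$$\ell-z^{-1}|u|^2+\mathcal DP_z=-\big\langle(z^{-1}I-N_z)(u-\Theta_zx),u-\Theta_zx\big\rangle+O(z^{p+1})h^2|x|^2$$
with a fixed $h\in\mathfrak B$. Since $\|\Theta_z\|_{\mathfrak B}=O(z)$, the equation $u=\Theta_zx$ is solvable by contraction. Both its solution and the maximizer of $J(\sigma,\xi;u)-z^{-1}\|u\|^2$ stay bounded as $z\to0$. Inserting these two controls shows that the maximum is $\mathbb E\langle P_z(\sigma)\xi,\xi\rangle+O(z^{p+1})$. The maximum also equals
$$\mathbb E\langle P_0(\sigma)\xi,\xi\rangle+\int\frac{z}{1-z\mu}\,d\nu_\xi.$$
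Compare coefficients. □

Consider now $k+1$ copies of (2.1), driven by the same $W$, with states $r=(r_0,\dots,r_k)$ and controls $\mathbf u=(u_0,\dots,u_k)$. We use $\mathcal D$ also for this larger system. Put $\mathbf H=(P_{i+j})_{0\le i,j\le k}$.

**Lemma 3.2.** *Under the triangular feedback*
$$u_i=\sum_{j=i+1}^kE_{j-1-i}\,r_j\tag{3.5}$$
*we have $\ell(r_0,u_0)+\mathcal D\mathbf H(r,\mathbf u)=0$. This remains true if $P_0,\dots,P_{2k}$ are defined with arbitrary bounded symmetric terminal values.*

*Proof.* By (3.3), the expression is $\sum_{p,q}r_p^\tau\Omega_{p,q}r_q$, where
$$\Omega_{p,q}=-R_{p+q}+\sum_{j<q}S_{p+j}E_{q-1-j}+\sum_{i<p}E_{p-1-i}^\tau S_{i+q}^\tau+\sum_{i<p,\ j<q}E_{p-1-i}^\tau N_{i+j}E_{q-1-j}.$$
Use this formula for all $p+q\le2k$. The definition of $R_q$ gives $\Omega_{0,q}=0$. In $\Omega_{p+1,q}-\Omega_{p,q+1}$ the three sums contribute, respectively,
$$-S_pE_q,\qquad E_p^\tau S_q^\tau,\qquad E_p^\tau(E_q-S_q^\tau)-(E_p^\tau-S_p)E_q.$$
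These add up to zero. Hence $\Omega_{p,q}=\Omega_{0,p+q}=0$. The terminal values were not used. □

**Lemma 3.3.** *Let $\mathbf F,\Pi,H,Z\in\mathcal P$, with the first three symmetric and $H\ge0$. Let $\alpha_0,\dots,\alpha_k$ be constants. Suppose that for all $r$,*
$$\langle\mathbf Fr,r\rangle-\langle\Pi x,x\rangle=\langle HZr,Zr\rangle,\qquad x=\sum_i\alpha_ir_i.$$
*Then, for almost every $(t,\omega)$, we have $\mathcal D\Pi(x,\sum_i\alpha_iu_i)\le\mathcal D\mathbf F(r,\mathbf u)$ for all $\mathbf u$ and all $r$ with $Zr=0$.*

*Proof.* By linearity of the system, the difference of the two sides is $\mathcal D(Z^\tau HZ)(r,\mathbf u)$. Expand it by Itô's product rule. Every term contains a factor $Zr$, except $\langle Hg,g\rangle\ge0$, where $g$ is the diffusion coefficient of $Zr$. □

### 3.2. Two estimates depending only on the dimension

For $1\le j\le n$ put
$$\vartheta_j=\frac{(2j-1)\pi}{4n},\qquad s_j=\tan^2\vartheta_j,\qquad w_j=\frac1{n\sin^2\vartheta_j}.$$
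The numbers $y_j=\sin^2\vartheta_j$ are the zeros of $T_n(1-2y)$, where $T_n$ is the Chebyshev polynomial. Taking the logarithmic derivative at $0$ gives
$$\sum_jy_j^{-1}=2n^2,\qquad\sum_jw_j=2n.\tag{3.6}$$

**Lemma 3.4.** *Let $X$ be an $n\times n$ matrix with all eigenvalues in $[0,1]$. Let $\zeta(s)=Z(I+sX)^{-1}x$ for some matrix $Z$ and vector $x$. Then*
$$|\zeta(0)|\le\sum_{j=1}^nw_j\sqrt{s_j}\,|\zeta(s_j)|.$$

*Proof.* The polynomial $\psi(y)=Z\operatorname{adj}((1-y)I+yX)\,x$ has degree less than $n$, and $\psi(0)=\zeta(0)$. Since $0<\det(I+sX)\le(1+s)^n$, we have $|\psi(y_j)|\le|\zeta(s_j)|/\cos^2\vartheta_j$. The derivative of $T_n(1-2y)$ at $y_j$ has modulus $n/(\sin\vartheta_j\cos\vartheta_j)$. So the coefficient of $\psi(y_j)$ in Lagrange's formula for $\psi(0)$ has modulus $\cot\vartheta_j/n$. Combining these facts proves the lemma. □

**Proposition 3.5.** *Suppose $\ell\ge0$ and $Q\ge0$. For $\gamma>0$ consider the conditions*
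$$P_1\le\gamma^2P_0,\qquad N_0\le\gamma^2I.\tag{3.7}$$
*They hold if $\lambda^*\le\gamma^2$, and they imply $\lambda^*\le(2n+1)^2\gamma^2$. If (3.7) holds and $Q$ is uniformly positive, then, with $w_0=1$ and $s_0=0$, the process*
$$\Pi=(2n+1)\Big(\sum_{j=0}^nw_j\,(P_0+s_j\gamma^{-2}P_1)^{-1}\Big)^{-1}\tag{3.8}$$
*belongs to $\mathcal P$ and satisfies $\Pi(T)=Q$ and $\ell+\mathcal D\Pi\le(2n+1)^2\gamma^2|u|^2$.*

*Proof.* If $\lambda^*\le\gamma^2$, then
$$0\le J(t,\xi;-\gamma^{-2}L_t\xi)\le\mathbb E\langle(P_0-\gamma^{-2}P_1)(t)\xi,\xi\rangle.$$
Together with (3.4), this gives (3.7).

Assume (3.7), and suppose first that $Q$ is uniformly positive. Then so is $P_0$, by Lemma 2.2(i), and $P_1\ge0$. Hence $\Pi\in\mathcal P$, and $\Pi(T)=Q$ by (3.6). Put $\alpha_j=w_j/(2n+1)$ and $F_j=P_0+s_j\gamma^{-2}P_1$. For $x=\sum\alpha_jr_j$ we have
$$\sum_j\alpha_j\langle F_jr_j,r_j\rangle-\langle\Pi x,x\rangle=\sum_j\alpha_j\big\langle F_j(r_j-F_j^{-1}\Pi x),\,r_j-F_j^{-1}\Pi x\big\rangle.$$
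Given $(x,u)$, take $r_j=F_j^{-1}\Pi x$, $u_0=u/\alpha_0$, and $u_j=0$ for $j\ge1$. Write $c=(2n+1)\gamma^2$. Convexity of $\ell$, Lemma 3.3 and (3.3) give
$$(\ell+\mathcal D\Pi)(x,u)\le\sum_j\alpha_j(\ell+\mathcal DF_j)(r_j,u_j)\le2\langle S_0^\tau r_0,u\rangle+c|u|^2-\frac1c\sum_{j\ge1}w_js_j|S_0^\tau r_j|^2.$$
Here $r_j=(I+s_jX)^{-1}r_0$ with $X=\gamma^{-2}P_0^{-1}P_1$. By Lemma 3.4,
$$2|S_0^\tau r_0||u|\le\sum_{j\ge1}w_j\big(c^{-1}s_j|S_0^\tau r_j|^2+c|u|^2\big).$$
Thus $\ell+\mathcal D\Pi\le(2n+1)c|u|^2$. Integration gives the bound on $\lambda^*$.

For general $Q\ge0$, replace $P_0$ in (3.8) by $P_0+\varepsilon G$, where $G=\mathcal L(0,I)$ is uniformly positive. The only new term in the estimate is $\alpha_0\varepsilon\,\mathcal DG(r_0,u_0)$. Since $\alpha_0\varepsilon\langle Gr_0,r_0\rangle\le\langle\Pi x,x\rangle\le K|x|^2$, this term is at most $K\sqrt\varepsilon(|u|^2+h|x||u|)$, with a fixed $h\in\mathfrak B$. Integrate and let $\varepsilon\to0$. □

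**Proposition 3.6.** *Let $Z\in\mathfrak B$ and $\theta>0$. For each $t$, let $G(t),H(t)$ be bounded symmetric $\mathcal F_t$-measurable matrices, with $H$ uniformly positive and $0\le G\le\theta H$. Suppose that both $F=G$ and $F=H$ satisfy*
$$\mathbb E\langle Fx,x\rangle(t')-\mathbb E\langle Fx,x\rangle(t)\le\mathbb E\int_t^{t'}(|u|^2-|Zx|^2)\,ds\tag{3.9}$$
*for all $t\le t'$ and all pairs starting at time $t$. Then $\|Zx\|^2\le4n^2\theta\|u\|^2$ whenever $x(0)=0$.*

*Proof.* Fix $s>0$ and a partition $(t_i)$. Put $X=\theta^{-1}H^{-1}G$ and
$$\pi(t)=\min_y\Big\{\langle H(t)(x(t)-y),x(t)-y\rangle+\frac s\theta\langle G(t)y,y\rangle\Big\}.$$
The minimizer is $y=(I+sX(t))^{-1}x(t)$. Split $x(t_i)$ in this way. On $[t_i,t_{i+1}]$ let $y$ evolve with zero control, so that $x-y$ evolves with control $u$. Apply (3.9) for $H$ to $x-y$ and for $G$ to $y$. We obtain
$$\mathbb E\pi(t_{i+1})+\frac s\theta\,\mathbb E\int_{t_i}^{t_{i+1}}|\zeta_s|^2dt\le\mathbb E\pi(t_i)+\mathbb E\int_{t_i}^{t_{i+1}}|u|^2dt,$$
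where $\zeta_s(t)=Z(t)\Phi(t)\Phi(t_i)^{-1}(I+sX(t_i))^{-1}x(t_i)$.

Since $\pi(0)=0$ and $\pi\ge0$, summation gives $s\|\zeta_s\|^2\le\theta\|u\|^2$. Lemma 3.4 and Minkowski's inequality yield $\|\zeta_0\|\le2n\sqrt\theta\,\|u\|$. As the mesh tends to zero, $\zeta_0\to Zx$ almost everywhere. Apply Fatou's lemma. □

## 4. Hankel matrix method

Both main proofs use the following polynomials. For odd $q\ge3$, define $f_q$ by $f_q(\sin^2\vartheta)=\sin(q\vartheta)/(q\sin\vartheta)$. Then
$$f_q(\mu)=\prod_{j=1}^{(q-1)/2}\Big(1-\frac{\mu}{\sin^2(j\pi/q)}\Big),\qquad f_q(\mu)^2\le\frac1{q^2\mu}\quad(0<\mu\le1).\tag{4.1}$$

### 4.1. A test for convexity

For $k\ge1$ and $\lambda\in\mathbb R$, define at each $(t,\omega)$ a quadratic form in $(w,r_1,\dots,r_k)\in\mathbb R^{m+kn}$ by
$$\mathbf T_k^\lambda=\langle(N-\lambda I)w,w\rangle+\sum_{i,j=0}^k\langle P_{i+j}r_i,r_j\rangle-\lambda\sum_{i,j=1}^k\langle P_{i+j-1}r_i,r_j\rangle,\qquad r_0:=Dw.$$
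It involves only the $2k+1$ linear equations for $P_0,\dots,P_{2k}$. Put
$$\lambda_k=\sup\{\lambda:\ \mathbf T_k^\lambda\ge0\ \ dt\otimes d\mathbb P\text{-a.e.}\}.$$

**Theorem 4.1.** *For every bounded problem and every $k\ge1$,*
$$0\le\lambda_k-\lambda_*\le(\lambda^*-\lambda_*)\,e_k,\qquad e_k=\min\Big\{1,\Big(\frac{72\log(2n+1)}k\Big)^2\Big\}.$$
*In particular, the cost is convex if and only if $\mathbf T_k^0\ge0$ almost everywhere for all $k$. It is uniformly convex if and only if $\lim_k\lambda_k>0$.*

*Proof. Step 1: reductions.* Take square integrable $\mathcal F_t$-measurable $w,r_1,\dots,r_k$. By Lemma 3.1,
$$\mathbb E\,\mathbf T_k^\lambda=\mathbb E\langle(N-\lambda I)w,w\rangle+J(t,Dw;u)-\lambda\|u\|^2,\qquad u=\sum_{j=1}^kM_t^{j-1}L_tr_j.\tag{4.2}$$
In particular, $\mathbf T^\lambda_k$ is nonincreasing in $\lambda$.

For $\lambda<\lambda_*$, let $P$ be the Riccati solution for $J-\lambda\|u\|^2$. Then (4.2) is at least $\mathbb E\langle(N-\lambda I+D^\tau PD)w,w\rangle$, which is nonnegative for almost every $t$. Hence $\lambda_k\ge\lambda_*$. Also $\lambda_k\le\lambda^*$, by (3.4).

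We may thus assume $\lambda_*<\lambda^*$. The space of controls in (4.2) does not change if $J$ is multiplied by a nonzero constant, or if a multiple of $\|u\|^2$ is added. So we may take $\lambda_*=0$ and $\lambda^*=1$.

Put $\varrho=5(2n+1)^2$ and $p=\lceil\log_2(2\varrho^3)\rceil$. Then $3\le p\le17\log(2n+1)$. Let $q$ be the largest odd integer with $2p(q-1)<k$. If $q=1$, then $k\le4p$ and $e_k=1$, so we are done. Otherwise $k\le2p(q+1)\le8pq/3$, and
$$\delta:=\sin^2\frac\pi{2q}\le\min\Big\{1,\Big(\frac{4\pi p}{3k}\Big)^2\Big\}\le e_k.$$
We suppose $\lambda_k>\delta$ and derive a contradiction. Put $\eta=\delta/\varrho$.

*Step 2: a polynomial.* Let $g=(f_q/f_q(\delta))^{4p}$. It has degree less than $k$, and $g(\delta)=1$. Note that $f_q(\delta)^2=1/(q^2\delta)$. The first zero of $f_q$ lies in $(\delta,4\delta]$. So $f_q$ decreases on $[0,\delta]$, and $-\mu f_q'/f_q\ge1/8$ on $[\delta/2,\delta]$. Together with (4.1), this gives
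$$g^2\ge2\varrho^3\ \text{ on }[0,\tfrac\delta2],\qquad g^2\ge(\delta/\mu)^3\ \text{ on }[\tfrac\delta2,\delta],\qquad g^2\le(\delta/\mu)^3\ \text{ on }[\delta,1].$$
We claim that on $[0,1]$,
$$\frac{(\mu-\delta)g^2}{\delta^4}\le\frac4{\delta(\mu+\eta)^2}-\frac1{(\mu+\eta)^3},\tag{4.3}$$
$$\frac{1-g^2}{\mu-\delta}\ge\frac1{\mu+\eta}+\frac\delta{4(\mu+\eta)^2}.\tag{4.4}$$

For $\mu\le\delta/2$, the left side of (4.3) is at most $-\eta^{-3}$. The left side of (4.4) is at least $(2\varrho^3-1)/\delta\ge(\varrho+\varrho^2/4)/\delta$. So both inequalities hold there.

On $[\delta/2,\delta]$ the left side of (4.3) is nonpositive and the right side is nonnegative. For $\mu\ge\delta$ the left side is at most $1/(\delta\mu^2)$, while the right side is at least $3/(\delta(\mu+\eta)^2)\ge1/(\delta\mu^2)$.

Finally, for $y=\mu/\delta\ge1/2$ we have $(1-y^{-3})/(y-1)\ge1/(y-\frac14)$, since this reduces to $3y^2+3y-1\ge0$. So the left side of (4.4) is at least $1/(\mu-\delta/4)\ge1/\mu+\delta/(4\mu^2)$. The claim is proved.

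*Step 3: passage to a closed loop.* Let $P$ be the Riccati solution for $J+\eta\|u\|^2$, and put $\Sigma=N+\eta I+D^\tau PD$. Use the corresponding control $v$ of Lemma 2.3. From $(t,\xi)$ we have $u=\bar u+\mathcal Tv$, where $\bar u=-(M_t+\eta)^{-1}L_t\xi$. The operator $\mathcal T$ is invertible and $\mathcal T^*(M_t+\eta)\mathcal T=I$. Hence $\mathcal T\mathcal T^*=(M_t+\eta)^{-1}$.

Regard $\|u\|^2=\|\bar u+\mathcal Tv\|^2$ as a nonnegative cost for the system with control $v$. Mark its objects (3.1) with a prime. By Lemma 3.1,
$$\mathbb E\langle P_0'(t)\xi,\xi\rangle=\|\bar u\|^2=\int\frac{d\nu_\xi}{(\mu+\eta)^2},\qquad\mathbb E\langle P_1'(t)\xi,\xi\rangle=\|\mathcal T^*\bar u\|^2=\int\frac{d\nu_\xi}{(\mu+\eta)^3}.$$
Also $N_0'=\Sigma^{-1/2}(I+D^\tau P_0'D)\Sigma^{-1/2}$.

For almost every $t$, (4.2) is nonnegative at $\lambda=\delta$. Taking $w=0$ and $u=g(M_t)L_t\xi$ gives $\int(\mu-\delta)g^2d\nu_\xi\ge0$. By (4.3) and continuity in time, $P_1'\le(4/\delta)P_0'$.

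Next take $u=\psi(M_t)L_tDw$ with the polynomial $\psi=(g-1)/(\mu-\delta)$. This gives
$$\mathbb E\langle(N_0-\delta I)w,w\rangle\ge\int\frac{1-g^2}{\mu-\delta}\,d\nu_{Dw}.$$
By (2.5) and (4.4),
$$\mathbb E\langle\Sigma w,w\rangle=\mathbb E\langle(N_0+\eta I)w,w\rangle-\int\frac{d\nu_{Dw}}{\mu+\eta}\ge\frac\delta4\,\mathbb E\langle(I+D^\tau P_0'D)w,w\rangle.$$
Thus $N_0'\le(4/\delta)I$.

Proposition 3.5 now shows that, for zero initial state,
$$\|u\|^2\le\frac{4(2n+1)^2}\delta\|v\|^2=\frac4{5\eta}\big(J[u]+\eta\|u\|^2\big).$$
Hence $\lambda_*\ge\eta/4>0$, a contradiction. □

**Remark 4.2.** The error bound can itself be read from $P_0,\dots,P_{2k}$. Let $\lambda^k$ be the least $\lambda$ with $\mathbf T_k^\lambda\le0$ almost everywhere. Theorem 4.1 for $-J$ gives $0\le\lambda^*-\lambda^k\le(\lambda^*-\lambda_*)e_k$. Therefore, when $e_k<1/2$,
$$\lambda^*-\lambda_*\le\frac{\lambda^k-\lambda_k}{1-2e_k}.$$

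The next example shows that the rate in Theorem 4.1 is sharp up to an absolute factor.

**Example 4.3.** Fix $n,k\ge1$ and put $\delta=\min\{1,(\log(2n+1)/(20k))^2\}$. We construct a bounded deterministic problem with
$$\lambda_k\ge0,\qquad\lambda_*\le-\delta/2,\qquad\lambda^*-\lambda_*\le7.$$

Let $T=2$ and $\beta_j=4^j$. The control is $\mathbf u=(u,v,z_1,\dots,z_k)\in\mathbb R^n\times\mathbb R\times(\mathbb R^n)^k$. On $[0,1]$ put
$$\dot x_j=-\beta_jx_j+\sqrt{2\beta_j}\,u_j,\qquad y_j=u_j-\sqrt{2\beta_j}\,x_j,\qquad f=\frac1{\sqrt n}\sum_{j=1}^n\sqrt{2\beta_j}\,x_j.$$
On $(1,2]$ put $\dot x=0$, $y=x$ and $f=0$. Let $\mu_i=\sin^2\frac{(2i-1)\pi}{4k}$ and $\rho_i=1/(2k^2\mu_i)$, so that $\sum_i\rho_i=1$ by (3.6). Take $Q=0$ and
$$\ell=\delta|\mathbf u|^2+\sum_i\mu_i|z_i|^2+2\delta\sum_i\sqrt{\rho_i}\,\langle y,z_i\rangle+2\delta fv.$$
Then $N\ge0$ and $D=0$.

On $[0,1]$ we have $(x_j^2)'=u_j^2-y_j^2$. So, starting from $(t,\xi)$ with $t\le1$, we can write $y=O\xi+Yu$, where $O$ is an isometry, $\|Y\|\le1$ and $Y^*O=0$. For $\xi=0$ the same identity gives $\|f\|\le2\|u\|$. Hence $-2\delta\le M_t\le1+4\delta$.

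Take $u_j=1$, $v=-\sqrt n$, $z_i=0$ on $[0,1]$, and $\mathbf u=0$ afterwards. Then $\|\mathbf u\|^2=2n$ and $J[\mathbf u]\le2\delta n-3\delta n$. Thus $\lambda_*\le-\delta/2$.

It remains to show that $M_t$ is nonnegative on the controls in (4.2). This is clear for $t>1$, so let $t\le1$. The subspace
$$\mathcal H=\{u=0,\ v=0,\ z_i\in\operatorname{ran}O\}$$
is invariant under $M_t$, which multiplies $z_i$ by $\mu_i+\delta$. We have $L_t\xi=\delta(h\xi+g\xi)$. Here $h\xi\in\mathcal H$ has components $\sqrt{\rho_i}\,O\xi$, and $g\xi\in\mathcal H^\perp$ is the uncontrolled output $f$, placed in the $v$ component. The matrix with entries $2\sqrt{\beta_i\beta_j}/(\beta_i+\beta_j)$ has row sums at most $5$. So $\|g\xi\|^2\le5\,\mathbb E|\xi|^2/n$.

Every control in (4.2) has the form
$$\sum_{j<k}T_j\big(1-2(M_t-\delta)\big)(h+g)a_j=h'+g',\qquad a_j\in\mathcal X_t,\quad h'\in\mathcal H,\quad g'\in\mathcal H^\perp.$$
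Put $\mathcal A=\sum_j\mathbb E|a_j|^2$. Discrete orthogonality of the Chebyshev polynomials gives
$$\langle M_th',h'\rangle\ge\frac1{2k^2}\sum_i\mathbb E\Big|\sum_jT_j(1-2\mu_i)a_j\Big|^2\ge\frac{\mathcal A}{4k}.$$
On the negative spectrum of $M_t$, the argument of $T_j$ lies in $[1,1+6\delta]$, where $T_j^2\le e^{7k\sqrt\delta}$. Therefore
$$\langle M_tg',g'\rangle\ge-2\delta\,e^{7k\sqrt\delta}\,\frac5n\,k\mathcal A.$$
The number $s=k\sqrt\delta$ is at most $\log(2n+1)/20$, which implies $40s^2e^{7s}\le n$. So the two terms have a nonnegative sum, and $\lambda_k\ge0$.

### 4.2. Construction of an equivalent cost functional

The Hankel matrix may be singular, so we perturb its terminal value. Given $k$ and $\varepsilon>0$, run (3.1) with
$$P_j(T)=\mathbf 1_{\{j=0\}}Q+\varepsilon\sum_{i=1}^ki^j\,I,\qquad0\le j\le2k.$$
Call the solutions $P_j^\varepsilon$, and write
$$\mathbf H^\varepsilon=(P^\varepsilon_{i+j})_{0\le i,j\le k}=\begin{pmatrix}P_0^\varepsilon&\mathbf c^\tau\\\mathbf c&\mathbf H'\end{pmatrix},\qquad\tilde P=P_0^\varepsilon-\mathbf c^\tau(\mathbf H')^{-1}\mathbf c.\tag{4.5}$$

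**Proposition 4.4.** *Let a regular problem satisfy $a\|u\|^2\le J[u]\le b\|u\|^2$ with $a>0$. Let $0<\theta<1$, $p=\lceil\log_2(4n/\sqrt\theta)\rceil$ and $k\ge\frac32p\sqrt{b/a}$. For all sufficiently small $\varepsilon>0$, the following hold.*

(i) *The process $\tilde P$ belongs to $\mathcal P$, and $\tilde P(T)=Q$, $N^{\tilde P}\ge aI$, $\Delta^{\tilde P}\ge0$.*

(ii) *The system with the control $v$ of (2.7) is regular.*

(iii) *For zero initial state, $\mathbb E\int_0^T\langle\Delta^{\tilde P}x,x\rangle dt\le\theta\|v\|^2$. In particular, $(1-\theta)\|v\|^2\le J[u]\le\|v\|^2$.*

*Proof.* The feedback (3.5) defines a homogeneous linear equation for $r$ with coefficients in $\mathfrak B$. Solve it in the order $r_k,\dots,r_0$. By (2.2) and regularity, all its controls are square integrable. Lemma 3.2 and (2.3) give
$$\mathbb E\langle\mathbf H^\varepsilon r,r\rangle(\sigma)=J(\sigma,r_0(\sigma);u_0)+\varepsilon\sum_{i=1}^k\mathbb E\Big|\sum_{j=0}^ki^jr_j(T)\Big|^2.\tag{4.6}$$

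If $r_0(\sigma)=0$, the first term is at least $a\|u_0\|^2\ge K^{-1}\mathbb E|r_0(T)|^2$. A polynomial of degree at most $k$ is determined by its values at $0,1,\dots,k$. So (4.6) dominates a positive multiple of $\mathbb E|r(T)|^2$, and hence of $\mathbb E|r(\sigma)|^2$ by Lemma 2.2(i). Thus $\mathbf H'$ is uniformly positive and $\tilde P\in\mathcal P$. Moreover,
$$\langle\tilde Px,x\rangle=\min\{\langle\mathbf H^\varepsilon r,r\rangle:\ r_0=x\}.\tag{4.7}$$

At time $T$ the minimizing polynomial $\sum_j\mu^jr_j$ vanishes at $1,\dots,k$, so $\tilde P(T)=Q$. Starting (4.6) at the minimizer gives $\tilde P(\sigma)\ge V(\sigma)$. Hence $N^{\tilde P}\ge aI$ by Lemma 2.3.

Now apply Lemma 3.3 with $H=\mathbf H'$ and $Zr=(r_1,\dots,r_k)+(\mathbf H')^{-1}\mathbf cr_0$. At the minimizer in (4.7), with the feedback (3.5), we obtain
$$-\langle\Delta^{\tilde P}x,x\rangle\le(\ell+\mathcal D\tilde P)(x,u_0)\le\ell(x,u_0)+\mathcal D\mathbf H^\varepsilon(r,\mathbf u)=0.$$
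This proves (i), and Lemma 2.3 gives (ii).

For (iii), choose $\varepsilon_1>0$ such that $J-\frac a2\|u\|^2-\varepsilon_1\mathbb E|x(T)|^2$ is uniformly convex. Let $U$ be its value matrix. Inserting the optimal pair $(\bar x,\bar u)$ of $J$ and using Lemma 2.2(i), we get
$$\mathbb E\langle(V-U)(t)\xi,\xi\rangle\ge\frac a2\|\bar u\|^2+\varepsilon_1\mathbb E|\bar x(T)|^2\ge K^{-1}\mathbb E|\xi|^2.\tag{4.8}$$

Let $q$ be the least odd integer with $q\ge2\sqrt{b/a}$, and put $g(\mu)=f_q(\mu/b)^p=\sum_jg_j\mu^j$. Its degree is at most $k$, and $g_0=1$. By (4.1), $g^2\le4^{-p}a/\mu$ on $[a,b]$.

Induction with the estimate in Lemma 2.2(iii) gives $\|P_j^\varepsilon-P_j\|_\infty+\|\Lambda_j^\varepsilon-\Lambda_j\|_{\mathfrak B}\le K\varepsilon$ for $j\le2k$ and $\varepsilon\le1$. Take $r_j=g_j\xi$ in (4.7). Lemma 3.1 and (2.5) yield
$$\mathbb E\langle(\tilde P-V)(t)\xi,\xi\rangle\le\int\frac{g^2}\mu\,d\nu_\xi+K\varepsilon\,\mathbb E|\xi|^2\le4^{-p}a\|\bar u\|^2+K\varepsilon\,\mathbb E|\xi|^2.\tag{4.9}$$
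The constants in (4.8) and (4.9) do not depend on $t$ or $\varepsilon$. So, for small $\varepsilon$, the matrices $G=\tilde P-V$ and $H=\tilde P-U$ satisfy $0\le G\le4^{1-p}H$, and $H$ is uniformly positive.

Inequality (2.6) holds for $V$. It also holds for $U$, whose running cost is at most $\ell$. Combine it with (2.3) and (2.7) for $\tilde P$. This shows that $G$ and $H$ satisfy (3.9) for the system with control $v$ and $Z=(\Delta^{\tilde P})^{1/2}$. Proposition 3.6 gives
$$\|Zx\|^2\le4^{2-p}n^2\|v\|^2\le\theta\|v\|^2.\qquad\square$$

We can now prove the second main result. Below, a process is *obtained from $\mathcal N$ linear equations* if it is built by solving $\mathcal N$ equations of the form (2.4), each of size $n\times n$, one after another. Between them we use only pointwise matrix sums, products, transposes, inverses and square roots, and Itô's rule for products and inverses.

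**Theorem 4.5.** *There is an absolute constant $c_0$ with the following property. Let a bounded problem satisfy $a\|u\|^2\le J[u]\le b\|u\|^2$ for given $0<a\le b$. Then one obtains from at most*
$$c_0\log(2n+1)\,\log(2b/a)$$
*linear equations, with coefficients in $\mathfrak B$, a symmetric $P\in\mathcal P$ such that*
$$\begin{pmatrix}R^P&S^P\\(S^P)^\tau&N^P-\frac a2I\end{pmatrix}\ge0,\qquad Q^P\ge0.\tag{4.10}$$
*Such a $P$ can also be obtained from at most $c_0\sqrt{b/a}\,\log(2nb/a)$ linear equations, all with the original bounded coefficients $A,C$.*

Conversely, (4.10) implies $\lambda_*\ge a/2$. So uniform convexity is exactly the condition under which the construction is possible. Theorem 4.1 and Remark 4.2 supply bounds $a$ and $b$ from finitely many linear equations. The parameters $\varepsilon$ in the proof must be small in terms of the data, but they do not affect the count.

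*Proof.* Put $\theta=\frac12(2n+1)^{-2}$, and let $p$ be as in Proposition 4.4. Let $d=\lceil\log_2(2b/a)\rceil$ and
$$J_i=J-a\|u\|^2+2^{d-i-1}a\|u\|^2,\qquad0\le i\le d.$$
For zero initial state, $J_0$ lies between $2^{d-1}a\|u\|^2$ and twice that quantity, and $\frac12J_i\le J_{i+1}\le J_i$. Also $J_d=J-\frac a2\|u\|^2$.

Apply Proposition 4.4 to $J_0$ with $k=3p$. It produces a regular system with a control $v$ for which $\frac12\|v\|^2\le J_0\le\|v\|^2$. Hence $\frac14\|v\|^2\le J_1\le\|v\|^2$. The proposition therefore applies to $J_1$ in the new system, with the same $k$. Continue in this way. After $d+1$ stages of $6p+1$ equations each, we have $\tilde P\in\mathcal P$ with $\tilde P(T)=Q$, and a regular system with control $v$, such that
$$\ell-\tfrac a2|u|^2+\mathcal D\tilde P=|v|^2-\langle\Delta x,x\rangle,\qquad\Delta\ge0,\qquad\mathbb E\int_0^T\langle\Delta x,x\rangle dt\le\theta\|v\|^2.$$
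The last inequality is for zero initial state.

In this system consider the cost with running part $\langle\Delta x,x\rangle$ and terminal weight $\varepsilon I$. For small $\varepsilon$ its Hessian is at most $2\theta=(2n+1)^{-2}$. Proposition 3.5 gives, from two more linear equations, a process $\Pi$ with
$$\langle\Delta x,x\rangle+\mathcal D\Pi\le|v|^2,\qquad\Pi(T)=\varepsilon I.$$
Then $P=\tilde P-\Pi$ satisfies $\ell+\mathcal DP\ge\frac a2|u|^2$ and $Q^P=\varepsilon I$. This is (4.10). The number of equations is $(d+1)(6p+1)+2$, which has the stated bound.

For the last assertion, apply Proposition 4.4 once, to $J-\frac{3a}4\|u\|^2$, with bounds $a/4$ and $b$ and with $\theta=a/(16b(2n+1)^2)$. Since $\|v\|^2\le2b\|u\|^2$, we get
$$\mathbb E\int_0^T\langle\Delta x,x\rangle dt\le\frac{a}{8(2n+1)^2}\|u\|^2.$$
Now apply Proposition 3.5 in the original system, with $\gamma^2=a/(4(2n+1)^2)$ and a small terminal weight. It gives $\langle\Delta x,x\rangle+\mathcal D\Pi\le\frac a4|u|^2$. Again $P=\tilde P-\Pi$ satisfies (4.10). The number of equations is $2k+3$, with $k$ the least integer allowed in Proposition 4.4. □

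Condition (4.10) contains the sign conditions of Assumption (STN) in [12], but $R^P$ and $S^P$ may be unbounded. The class of [12], in which $\Gamma$ and $\Lambda$ are bounded, would not suffice.

**Example 4.6.** Let $n=m=1$, $dx=u\,dW$, $R=S=0$ and $Q=\mathbf 1_{\{W(T)>0\}}$. Put
$$Y(t)=-\tfrac1{16}\log\mathbb E_te^{-16Q},\qquad N=\tfrac14-Y.$$
Then $0\le Y\le1$ and $dY=8\Lambda^2dt+\Lambda\,dW$, so $Y\in\mathcal P$. We have
$$\ell+\mathcal DY=8(\Lambda x+u/8)^2+u^2/8,$$
so this bounded problem is uniformly convex.

Suppose $N^P\ge0$ and $Q^P\ge0$. By continuity, $Q-\frac14\le P(T)\le Q$. If $P$ had bounded drift and diffusion, the conditional standard deviation of $Q$ given $\mathcal F_t$ would be at most $\frac14+K\sqrt{T-t}$. But its essential supremum is $\frac12$ for every $t<T$.

**Remark 4.7.** Formula (4.5) also approximates the value matrix, which for a bounded problem is the Riccati solution. Since $g^2\le4^{-p}$ on $[a,b]$, (4.9) gives
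$$V\le\tilde P\le V+4^{-p}(P_0-V)+K\varepsilon I$$
uniformly in $(t,\omega)$. The feedback $v=0$ yields square integrable controls, and by (2.7) its cost from $(\sigma,\xi)$ is at most $\mathbb E\langle\tilde P(\sigma)\xi,\xi\rangle$.

## 5. Conclusion

For indefinite LQ problems with bounded random coefficients, the Hankel matrices of one sequence of linear BSDEs characterize convexity, and we have found their exact worst-case order of accuracy. For uniformly convex problems, their Schur complements and the harmonic mean (3.8) give an equivalent cost functional with nonnegative weights after finitely many steps. In both results the dimension enters the number of equations only through its logarithm.

The lower bound in Example 4.3 concerns this particular test. We do not know whether the count in Theorem 4.5 is optimal, and we have not estimated the numerical cost of solving each linear equation.
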